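# How Many Learning Rates Are Needed for Prediction with Expert Advice?

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of exponential weights depends on its learning rate, and methods that tune this rate often restrict it to a grid. Koolen, Van Erven and Grünwald asked how small a grid can be if, on all data, its best point must have nearly the regret of the best learning rate. We answer this question. For $K$ experts, a range $[a,b]\subset(0,\infty)$ and an approximation factor $C>1$ required at all horizons, we determine the minimal size exactly. As $K\to\infty$ it is asymptotic to $\ln(K)\ln(b/a)/\ln C$, and deterministic adaptive search saves at most a constant factor, depending on $C$. For the range $[0,1]$ and a given horizon $T$ exceeding a fixed power of $K$, we determine the minimal size up to constants for all factors sufficiently close to 1, allowing additive error 1. In particular, $\Theta(T^{1/4}\ln^{3/4}K\,\ln^{3/2}T)$ rates are necessary and sufficient to come within 1 of the best regret. Finally, finite grids can approximate the unrestricted range $[0,\infty]$ at each horizon if and only if $C\ge K$.

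## 1 Introduction

In the Hedge setting [1], a learner repeatedly distributes its weight over $K$ experts, observes their losses in $[0,1]$, and pays the weighted average. Its *regret* after $T$ rounds is the amount by which its total loss exceeds that of the best expert. Exponential weights gives an expert with cumulative loss $L$ a weight proportional to $e^{-\eta L}$. We write $\mathcal R_T^\eta$ for its regret with fixed *learning rate* $\eta$.

The classical bound $\mathcal R_T^\eta\le \ln(K)/\eta+\eta T/8$ suggests taking $\eta$ of order $\sqrt{\ln(K)/T}$ [2, Theorem 2.2]. Second-order bounds justify larger rates on benign data [3]. FlipFlop [4] also competes with $\eta=\infty$, which is Follow-the-Leader (FTL), and Banerjee *et al.* [5] give upper and lower bounds on the price of combining FTL with a worst-case guarantee. The best rate may, however, lie between these extremes. Devaine *et al.* [6] therefore search a grid of rates. The LLR algorithm of Koolen, Van Erven and Grünwald [7] obtains formal guarantees from a geometric grid with ratio $\alpha=1+1/\log_2K$. Rounding $\eta\le1$ up to this grid costs a factor of at most $4e$ in their analysis, and competing with a grid point costs the inverse of its prior mass.

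A smaller grid would thus improve LLR. This led Koolen *et al.* [7, Section 4] to ask for the smallest set $\mathcal E$ such that, on all data, $\min_{\xi\in\mathcal E}\mathcal R_T^\xi$ approximates the minimal regret over all rates, or over a large range of them.

**Main Contribution** Our answer rests on a sharp comparison between learning rates. For all data, all $0<\eta<\infty$ and all $\gamma\ge1$,

$$\mathcal R_T^{\gamma\eta}\le C_K(\gamma)\,\mathcal R_T^\eta,\qquad C_K(\gamma)=\gamma\max_{0\le y\le1}\frac{2+(K-2)y}{2+(K-2)y^\gamma}.\tag{1}$$

We construct data on which (1) is asymptotically an equality and, at the same time, every rate below $\eta$ is arbitrarily worse than $\eta$. Consequently, the smallest set that approximates $[a,b]\subset(0,\infty)$ within a factor $C>1$ at all horizons has exactly

$$\left\lceil\frac{\ln(b/a)}{\ln\gamma}\right\rceil\ \text{ points,}\qquad\text{where }C_K(\gamma)=C.\tag{2}$$

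The LLR spacing turns out to lose at most a factor 2, and as $K\to\infty$ it is asymptotically optimal for that factor.

At a given horizon the answer changes. Suppose that $T$ exceeds a fixed power of $K$ and that $\varepsilon\ge0$ is below a small constant. The number of rates needed to approximate $[0,1]$ within a factor $1+\varepsilon$ and additive error 1 is then of order

$$\min\left\{\frac{\ln K\,\ln T}{\varepsilon},\ \ \sqrt{\frac{\ln K}{\varepsilon}}\,\ln^{3/2}T,\ \ T^{1/4}\ln^{3/4}K\,\ln^{3/2}T\right\}.\tag{3}$$

For the unrestricted range $[0,\infty]$ there is a threshold. With additive error 1, a factor $K$ needs only $O(\ln(KT))$ rates. For any smaller factor no finite set suffices, once $T$ is large enough.

**Computational Consequences** One might hope to avoid grid search by choosing each trial rate in the light of earlier evaluations. We show that, for a fixed factor and range and for large $K$, deterministic search of this kind saves only a constant factor.

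There is an instructive parallel in approximate counting. Štefankovič *et al.* [8] show that non-adaptive cooling schedules for systems with $K$ states need a length proportional to $\ln K$, using Gibbs distributions with two energy levels. Such distributions are also the source of our factor $\ln K$. In their problem adaptivity reduces this factor to roughly $\sqrt{\ln K}$, whereas in ours deterministic adaptivity does not.

**Outline** Section 2 defines the problem and the data used in the lower bounds. Section 3 states the results, and Section 4 discusses them. The longer proofs are in the additional material.

## 2 Covers and Test Data

We first express the regret in a form that allows learning rates to be compared. We then describe loss sequences whose regret is known explicitly for all rates at once.

### 2.1 The Hedge Setting

Throughout, $K\ge2$ and $\kappa=\ln K$. For $\boldsymbol L\in\mathbb R^K$, let $\boldsymbol w^\eta(\boldsymbol L)$ be the probability vector with entries $w_i^\eta(\boldsymbol L)\propto e^{-\eta L^i}$. All expressions at $\eta=\infty$ are understood as limits, so FTL splits ties evenly. Given losses $\boldsymbol\ell_t\in[0,1]^K$, put $\boldsymbol L_t=\sum_{s\le t}\boldsymbol\ell_s$ and $L_t^*=\min_iL_t^i$. Then

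$$\mathcal R_T^\eta=\sum_{t=1}^T\boldsymbol w^\eta(\boldsymbol L_{t-1})\cdot\boldsymbol\ell_t-L_T^*.$$

We omit $T$ when it is the length of the sequence under discussion. The following is an integral form of the usual decomposition into mix loss and mixability gaps [4].

**Lemma 2.1.** *For $0<\eta<\infty$ we have $\mathcal R_T^\eta=G^\eta+\sum_t\delta_t^\eta$, where*

$$G^\eta=\int_0^1\boldsymbol w^\eta(s\boldsymbol L_T)\cdot(\boldsymbol L_T-L_T^*\boldsymbol 1)\,ds,\qquad \delta_t^\eta=\eta\int_0^1(1-s)\operatorname{Var}_{\boldsymbol w^\eta(\boldsymbol L_{t-1}+s\boldsymbol\ell_t)}(\boldsymbol\ell_t)\,ds.$$

*The term $G^\eta$ is non-negative and non-increasing in $\eta$.*

*Proof.* The function $\Phi(\boldsymbol L)=-\frac1\eta\ln\big(\frac1K\sum_ie^{-\eta L^i}\big)$ has gradient $\boldsymbol w^\eta(\boldsymbol L)$. Its second derivative in direction $\boldsymbol\ell$ is $-\eta\operatorname{Var}_{\boldsymbol w^\eta(\boldsymbol L)}(\boldsymbol\ell)$. By Taylor's formula, the loss in round $t$ is $\Phi(\boldsymbol L_t)-\Phi(\boldsymbol L_{t-1})+\delta_t^\eta$. Sum over $t$ and use $\Phi(\boldsymbol L_T)-L_T^*=G^\eta$. The integrand of $G^\eta$ is non-negative, and its derivative in $\eta$ is $-s$ times a variance. □

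### 2.2 Covers

Let $C\ge1$ and $A\ge0$. A finite set $\mathcal E\subset[0,\infty]$ is a *$(C,A)$-cover of $I$ at horizon $T$* if

$$\min_{\xi\in\mathcal E}\mathcal R_T^\xi\le C\,\mathcal R_T^\eta+A$$

for every $\eta\in I$ and every loss sequence of length $T$. It is a *uniform* cover if this holds for all $T$. The set $\mathcal E$ need not be contained in $I$.

### 2.3 Building Blocks

Our data use the "wiggles" of [7, Appendix A], where one phase punishes large rates and another punishes small ones. Loops followed by a straight run also appear in the lower bounds of Gravin *et al.* [9].

A *wiggle* at position $\boldsymbol L\ge0$ with step $\boldsymbol\ell$ consists of the two losses $\boldsymbol\ell$ and $\boldsymbol 1-\boldsymbol\ell$. Every expert loses 1, and rate $\xi$ loses 1 plus the *cost*

$$\big(\boldsymbol w^\xi(\boldsymbol L)-\boldsymbol w^\xi(\boldsymbol L+\boldsymbol\ell)\big)\cdot\boldsymbol\ell\ \ge 0.$$

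A *loop* starts with all experts tied. It reaches $\boldsymbol L$ in $m\ge\|\boldsymbol L\|_\infty$ rounds of $\boldsymbol L/m$, performs some wiggles, and returns to a tie in $m$ rounds of $\boldsymbol 1-\boldsymbol L/m$. The cost of this travel telescopes to

$$\big(\boldsymbol w^\xi(\boldsymbol 0)-\boldsymbol w^\xi(\boldsymbol L)\big)\cdot\boldsymbol L/m\ \in\ \big[0,\|\boldsymbol L\|_\infty/m\big].\tag{4}$$

Unless stated otherwise we take the least admissible $m\ge1$, so travel costs at most 1. If several loops are followed by one arbitrary block of losses, the regrets add. We use three kinds of block.

**Punishing Large Rates** For $0<z\le\frac12$ and $d\ge0$, wiggle at $(0,z,d,\dots,d)$ with step $(2z,0,z,\dots,z)$. The step exchanges the weights of the first two experts, so the cost is

$$U_{z,d}(\xi)=\frac{2z(1-e^{-\xi z})}{1+e^{-\xi z}+(K-2)e^{-\xi d}}.\tag{5}$$

This is increasing in $\xi$.

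**Punishing Smaller Rates** Let $\boldsymbol\ell$ be the indicator of $\lfloor K/2\rfloor$ experts, and wiggle at $d\boldsymbol\ell$ with step $\boldsymbol\ell$. With $r=\lfloor K/2\rfloor/\lceil K/2\rceil\in[\frac12,1]$, the cost is

$$D_d(\xi)=\frac{re^{-\xi d}(1-e^{-\xi})}{(1+re^{-\xi d})(1+re^{-\xi(d+1)})}\ \in\ \big[\tfrac18,1\big]\cdot e^{-\xi d}(1-e^{-\xi}).\tag{6}$$

**Punishing Rates Near Zero** A *drift* is a final block of $m$ rounds of $(0,1,\dots,1)$. Its regret is $P_m(\xi)=\sum_{j=0}^{m-1}\frac{K-1}{e^{\xi j}+K-1}$. Comparison with an integral and a termwise estimate give

$$\frac{\kappa-Ke^{-\xi m}}{\xi}\le P_m(\xi)\le1+\frac\kappa\xi\quad(\xi>0),\qquad P_m(\xi)\ge\frac m3\quad(\xi\le\kappa/m).\tag{7}$$

Together, the last two blocks exclude all rates below a chosen level.

**Lemma 2.2 (Guard).** *For $0<\eta'<\eta<\infty$ and $N>0$, there is a loss sequence with $\mathcal R^\xi\ge N$ for all $\xi\le\eta'$ and $0\le\mathcal R^\xi\le4+\kappa/\eta$ for all $\xi\ge\eta$.*

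*Proof.* Use a loop with $\lceil e^{\eta d}\rceil$ wiggles of type (6), followed by a drift of length $m=\lceil3N\rceil$. For $\xi\ge\eta$ the wiggles cost at most 2, the travel at most 1, and the drift at most $1+\kappa/\eta$. For $\xi\le\kappa/m$ the drift costs at least $N$. For $\kappa/m\le\xi\le\eta'$ the wiggles cost at least $\frac18e^{(\eta-\eta')d}(1-e^{-\kappa/m})$, which exceeds $N$ for large $d$. □

## 3 Analysis of the Smallest Cover

We first bound the effect of raising the learning rate on a variance (Lemma 3.1), which gives (1). Lemma 3.2 supplies matching data, and the two results determine all uniform covers (Theorem 3.3). We then examine how much can be gained from a prior (Corollary 3.5) or from adaptive search (Theorem 3.6). Theorems 3.7 and 3.8 treat a given horizon.

The first lemma is proved in Section A.1. Its extremal distributions have two tied leaders and $K-2$ tied followers.

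**Lemma 3.1.** *Let $\boldsymbol p$ be a positive probability vector on $K$ points, let $\gamma\ge1$, and let $q_i\propto p_i^\gamma$. For all $\boldsymbol f\in\mathbb R^K$,*

$$\gamma\operatorname{Var}_{\boldsymbol q}(\boldsymbol f)\le C_K(\gamma)\operatorname{Var}_{\boldsymbol p}(\boldsymbol f).$$

Since $w_i^{\gamma\eta}\propto(w_i^\eta)^\gamma$, Lemma 2.1 now gives $\delta_t^{\gamma\eta}\le C_K(\gamma)\delta_t^\eta$. As $0\le G^{\gamma\eta}\le G^\eta$, inequality (1) follows. The corresponding factor in [7, Lemma 3.3] is $\gamma e^{(\gamma-1)(\ln K+\eta)}$. Ours does not depend on $\eta$, and the next lemma shows that it is optimal. Write

$$F_y(\gamma)=\gamma\,\frac{2+(K-2)y}{2+(K-2)y^\gamma}.$$

Each $F_y$ is strictly increasing, and the maximum $C_K(\gamma)=\max_yF_y(\gamma)$ is attained in $(0,1]$. The function $C_K$ increases continuously and strictly from 1 to $\infty$.

**Lemma 3.2.** *Fix $0<\eta<\infty$ and $y\in(0,1]$. There is a family of loss sequences along which $\mathcal R^\eta\to\infty$ and, for every fixed $\xi$,*

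$$\frac{\mathcal R^\xi}{\mathcal R^\eta}\to\begin{cases}F_y(\xi/\eta)&\text{if }\eta\le\xi<\infty,\\ \infty&\text{if }\xi<\eta\text{ or }\xi=\infty.\end{cases}$$

*Proof.* Choose $d$ with $e^{-\eta d}=y$. Take a loop with $\lceil z^{-3}\rceil$ wiggles of type (5), append the guard with $\eta'=(1-z)\eta$ and $N=z^{-2}$, and let $z\to0$. For $1\le\gamma<\infty$,

$$z\,\mathcal R^{\gamma\eta}\to\frac{2\gamma\eta}{2+(K-2)y^\gamma}.$$

For $\xi<\eta$, the guard gives $z\mathcal R^\xi\to\infty$. The same holds for $\xi=\infty$, because $U_{z,d}(\infty)\ge2z/K$. □

This brings us to the main result.

**Theorem 3.3.** *Let $0<a<b<\infty$, $C>1$ and $A\ge0$, and define $\gamma$ by $C_K(\gamma)=C$. A finite set is a uniform $(C,A)$-cover of $[a,b]$ if and only if it meets $[\eta,\gamma\eta]$ for every $\eta\in[a,b]$. The smallest such set has exactly $\lceil\ln(b/a)/\ln\gamma\rceil$ points.*

*Proof.* The condition is sufficient by (1). Suppose that $\mathcal E$ misses $[\eta,\gamma\eta]$ for some $\eta\in[a,b]$. Apply Lemma 3.2 with $y$ such that $F_y(\gamma)=C$. For each of the finitely many $\xi\in\mathcal E$, the limiting ratio exceeds $C$. Since $\mathcal R^\eta\to\infty$, the set is not a cover for any $A$.

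The condition says that the intervals $[\xi/\gamma,\xi]$, for $\xi\in\mathcal E$, cover $[a,b]$. Taking logarithms gives the count, which is attained by $b,b/\gamma,b/\gamma^2,\dots$. □

The following estimates, proved in Section A.2, make the count explicit.

**Lemma 3.4.** *We have $C_K(\gamma)\le\gamma(K/2)^{1-1/\gamma}$, and in particular $C_K(1+1/\log_2K)\le2$. For fixed $t>0$, $C_K(e^{t/\ln K})\to e^t$ as $K\to\infty$.*

For fixed $a,b,C$, the smallest cover therefore has $(1+o(1))\ln(K)\ln(b/a)/\ln C$ points. For $C=2$ this size is attained asymptotically by the LLR spacing.

LLR's guarantee for a grid point $\xi$ with prior mass $\pi(\xi)$ has leading term proportional to $\mathcal R^\xi/\pi(\xi)$. In Section A.2 we also optimise this expression over grids and priors jointly.

**Corollary 3.5.** *Fix $0<a<b<\infty$. Let $\Omega_K$ be the infimum of all $\Omega$ for which some finite set $\mathcal E$, positive probability vector $\pi$ on $\mathcal E$ and constant $A$ satisfy*

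$$\min_{\xi\in\mathcal E}\frac{\mathcal R_T^\xi}{\pi(\xi)}\le\Omega\,\mathcal R_T^\eta+A$$

*for all $T$, all data and all $\eta\in[a,b]$. Then $\Omega_K=(e+o(1))\ln(K)\ln(b/a)$ as $K\to\infty$.*

Next we let the grid depend on the data. A *search with precision $\rho>0$* is a deterministic procedure that knows $K$ and $T$ but sees the losses only through queries. Each query is an adaptively chosen $\xi\in[0,\infty]$, and the answer may be any number within $\rho$ of $\mathcal R_T^\xi$. The search ends by outputting a rate $\hat\xi$. The following is proved in Section A.3.

**Theorem 3.6.** *Fix $K\ge2$, $0<a<b<\infty$, $C\ge1$, $A\ge0$ and $\rho>0$. For all sufficiently large $T$, a search with precision $\rho$ that guarantees $\mathcal R_T^{\hat\xi}\le C\min_{\eta\in[a,b]}\mathcal R_T^\eta+A$ needs, in the worst case, at least*

$$\left\lfloor\frac{\ln(b/a)}{\ln\Gamma}\right\rfloor\ \text{ queries,}\qquad\text{where }\ \Gamma=\frac{\ln(1+4CK)}{\ln(1+K/(4C))}.$$

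As $K\to\infty$ we have $\ln\Gamma\sim2\ln(4C)/\ln K$. So for $C>1$, adaptivity asymptotically saves at most a factor $2\ln(4C)/\ln C$ over evaluating the grid of Theorem 3.3, however fine the precision.

The exact count (2) grows like $1/\varepsilon$ for $C=1+\varepsilon$, because the limiting curve in Lemma 3.2 falls infinitely steeply into its minimum. A finite horizon limits this slope to order $\ln T$. The next theorem, proved in Sections A.4 and A.5, gives the resulting saving.

**Theorem 3.7.** *There are universal constants $c_1,\varepsilon_0>0$ with the following property. For $K\ge2$, $T\ge K^{c_1}$ and $0\le\varepsilon\le\varepsilon_0$, the size of the smallest $(1+\varepsilon,1)$-cover of $[0,1]$ at horizon $T$ is within universal constant factors of (3). The same holds for the range $[T^{-1/4},1]$.*

Lastly we remove the upper end-point. For binary losses, FTL is within a factor $2eK$ of every $\eta\ge1$ [7, Theorem B.1]. For general losses, the best factor attainable by a finite set is exactly $K$. The proof is in Section A.6.

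**Theorem 3.8.** *At every horizon $T$, the range $[0,\infty]$ has a $(K,1)$-cover with $O(\ln(KT))$ points. If $1\le C<K$ and $A\ge0$, there is a $T_0=T_0(K,C,A)$ such that no finite set is a $(C,A)$-cover of $[1,\infty)$ at any horizon $T\ge T_0$.*

## 4 Discussion

The hope expressed in [7] was that only a few learning rates can ever be optimal. Lemma 3.2 shows that every positive finite rate is, in the limit, the unique optimum for some data. By Theorem 3.7, approximation within a factor $1+\varepsilon_0$ requires order $\ln(K)\ln(T)$ rates already when $T$ is polynomial in $K$. This matches the worst-case size of the LLR grid. Thinning the grid or changing its prior therefore cannot remove the factor $\ln K$ from guarantees of the form in Corollary 3.5. These statements concern sets of fixed learning rates. They are not lower bounds on the regret of arbitrary online algorithms, which need not pay for each grid point separately.

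Theorem 3.6 is sharp in order for a fixed factor $C>1$, but its bound stays finite as $C\to1$. We leave open whether adaptive search can find a rate in $[0,1]$ within additive error 1 of the best using far fewer than the $T^{1/4}$ evaluations required by a grid.

# Additional Material

## A Proofs

### A.1 Proof of Lemma 3.1

We may assume $\gamma>1$. Let $\lambda$ be the maximum of $\operatorname{Var}_{\boldsymbol q}(\boldsymbol f)/\operatorname{Var}_{\boldsymbol p}(\boldsymbol f)$ over non-constant $\boldsymbol f$. Suppose, for a contradiction, that $\lambda>C_K(\gamma)/\gamma\ge1$. Define

$$h(y)=y-\lambda y^\gamma,\qquad g(y)=\frac{y^\gamma}{1-y^{\gamma-1}}\quad(y\neq1).$$

The function $h$ is strictly concave, with maximum $h^*$ at $y^*=(\lambda\gamma)^{-1/(\gamma-1)}<1$. The inequality $\lambda>F_{y^*}(\gamma)/\gamma$ reads

$$2h(1)+(K-2)h^*<0.\tag{8}$$

For a vector $\boldsymbol y\ge0$, write $z_i=y_i^{\gamma-1}$ and $h_i=h(y_i)=y_i(1-\lambda z_i)$. If $\sum_ih_i=0$, then for $i\ne j$ concavity and (8) give

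$$2h\big(\tfrac{y_i+y_j}2\big)\ge h_i+h_j\ge-(K-2)h^*>2h(1).$$

Since $h$ decreases on $[1,\infty)$, every vector with $\sum_ih_i=0$ satisfies

$$y_i+y_j<2,\quad\text{and hence}\quad z_iz_j<1\qquad(i\ne j).\tag{9}$$

**Step 1: Stationarity.** Let $\boldsymbol y$ be the positive multiple of $\boldsymbol p$ with $\sum_ih_i=0$, arranged in decreasing order. Then $q_i/p_i=\lambda z_i$, and (9) gives $z_i<1$ for $i\ge2$.

Take a maximiser $\boldsymbol f$ with $\boldsymbol q\cdot\boldsymbol f=0$, and put $c=\boldsymbol p\cdot\boldsymbol f$. Stationarity gives $q_if_i=\lambda p_i(f_i-c)$, that is, $(1-z_i)f_i=c$. If $c=0$, then $f_i=0$ for $i\ge2$, and hence $\boldsymbol f=\boldsymbol 0$. So $c\ne0$, $z_1\ne1$ and $f_i=c/(1-z_i)$. Now $\boldsymbol q\cdot\boldsymbol f=0$ becomes $\sum_ig(y_i)=0$, which forces $y_1>1$. In particular,

$$y_1>1,\qquad\sum_ih_i=0,\qquad\sum_ig(y_i)\ge0.\tag{10}$$

We show that no non-negative vector satisfies (10).

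**Step 2: Reduction to Three Levels.** We use a standard equal-variables argument. Keep $y_1$ fixed, and maximise $\sum_ig(y_i)$ over $y_2,\dots,y_K\in[0,2-y_1]$ subject to $\sum_ih_i=0$. A maximiser exists by compactness and still satisfies (10). By (9), the upper bound $2-y_1$ is implied by the equality constraint.

The function $g$ is strictly increasing on $[0,1)$. A coordinate below $y^*$ could be replaced by the point of $(y^*,1)$ with the same value of $h$, so $y_i\ge y^*$ for all $i\ge2$. On $[y^*,1)$, regard $g$ as a function of the increasing variable $v=-h(y)$. With $z=y^{\gamma-1}$,

$$\frac{dg}{dv}=\frac{z(\gamma-z)}{(1-z)^2(\lambda\gamma z-1)},\qquad \frac1{\lambda\gamma}<z<1.$$

This derivative is positive and tends to infinity at both ends. It takes each value $\theta>0$ at most twice, because the cubic $\theta(1-z)^2(\lambda\gamma z-1)-z(\gamma-z)$ has one of its roots in $(1,\gamma)$. It must therefore first decrease and then increase. So $g$ is strictly concave in $v$ up to some $v_0$, and strictly convex beyond it.

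At the maximiser, at most one of $v_2,\dots,v_K$ exceeds $v_0$, since two such coordinates could be moved apart. Those not exceeding $v_0$ are equal, since otherwise two could be averaged. After reordering, $y_2\ge y_3=\dots=y_K$.

**Step 3: Comparison with Two Tied Leaders.** By (8),

$$X:=y_1z_1\Big(2h(1)+\sum_{i\ge3}h(y_i/y_1)\Big)<0.$$

Put $Y=\sum_iy_i$. Using $y_1z_1h(y_i/y_1)=(z_1-1)y_i+h_i$ and $\sum_ih_i=0$, we find

$$X=(z_1-1)(Y-y_2)-h_2-(\lambda-1)y_1z_1.\tag{11}$$

We obtain a contradiction by showing that $X\ge0$.

Suppose first that $h_2>0$, so that $\lambda z_2<1$. By (10),

$$\frac{y_1z_1}{z_1-1}\le\sum_{i\ge2}\frac{y_iz_i}{1-z_i}\le\frac{Y/\lambda-y_1z_1}{1-z_2}.$$

This rearranges to $(z_1-1)Y\ge\lambda y_1z_1(z_1-z_2)$. Substitution in (11) gives

$$X\ge(z_1-1)(\lambda y_1z_1-y_2)+(1-\lambda z_2)(y_1z_1-y_2)\ge0.$$

Suppose next that $h_2\le0$. The equal numbers $h_3,\dots,h_K$ sum to $-h_1-h_2>-h_2\ge0$, so they are positive, and $\sum_{i\ge3}h_i/(1-z_i)\ge-h_2$. In (11), use $g(y_1)\ge-\sum_{i\ge2}g(y_i)$ and the identity $y_i-(\lambda-1)g(y_i)=h_i/(1-z_i)$. This yields

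$$\frac X{z_1-1}\ge y_1-y_2+\sum_{i\ge2}\frac{h_i}{1-z_i}-\frac{h_2}{z_1-1}\ge-h_2\,\frac{1-z_1z_2}{(z_1-1)(1-z_2)}\ge0,$$

where the last step is (9). □

### A.2 Proofs of Lemma 3.4 and Corollary 3.5

Hölder's inequality gives $2+(K-2)y\le K^{1-1/\gamma}\big(2+(K-2)y^\gamma\big)^{1/\gamma}$, and the first bound follows. For $l=\log_2K\ge1$ and $\gamma=1+1/l$, that bound equals $2(1+1/l)4^{-1/(l+1)}$. This is at most 2, because $(1+1/l)^{l+1}\le4$.

The same bound gives $\limsup_KC_K(e^{t/\kappa})\le e^t$. For the reverse inequality, let $K$ be large and take $y=\kappa^2/(K-2)$, so that $x=\ln(1/y)\sim\kappa$. Then

$$\frac1{F_y(\gamma)}\le\frac1\gamma\Big(\frac2{\kappa^2}+e^{-x(\gamma-1)}\Big).\tag{12}$$

At $\gamma=e^{t/\kappa}$ the right-hand side tends to $e^{-t}$. This proves the lemma.

For the upper bound in the corollary, put the uniform prior on the geometric grid with ratio $e^{1/\kappa}$. For the lower bound, (12) shows that for all $\gamma\ge1$,

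$$\frac{\ln\gamma}{F_y(\gamma)}\le\theta:=\frac2{\kappa^2}+\frac1{ex}=\frac{1+o(1)}{e\kappa}.$$

By Lemma 3.2, each $\eta\in[a,b]$ has a finite grid point $\xi\ge\eta$ with $F_y(\xi/\eta)\le\Omega\pi(\xi)$. Thus $\ln(\xi/\eta)\le\theta\Omega\pi(\xi)$. The interval $[\ln a,\ln b]$ is therefore covered by intervals of total length at most $\theta\Omega$, and $\Omega\ge\ln(b/a)/\theta$. □

### A.3 Proof of Theorem 3.6

We build regret curves from bumps that sum to nearly a constant. We then apply the null-space argument familiar from information-based complexity [10].

Let $M=4C$ and $n=\lfloor\ln(b/a)/\ln\Gamma\rfloor+1$. We may assume $n\ge2$. The increasing function

$$S(x)=\frac{e^x-1}{e^x+K-1}$$

equals $M/(M+1)$ at $x_+=\ln(1+MK)$, and equals $1/(M+1)$ at $x_+/\Gamma$. Put $\eta_j=b\Gamma^{1-j}\in[a,b]$ for $1\le j\le n$. Set $d_0=0$ and $d_j=x_+/\eta_j$ for $1\le j<n$, and let $d_n=4x_+/a$. The bumps $\beta_j(\xi)=S(\xi d_j)-S(\xi d_{j-1})$ satisfy

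$$\beta_j\ge0,\qquad\sum_j\beta_j(\xi)=S(\xi d_n)\le1,\qquad\beta_j(\eta_j)\ge1-\frac2{M+1}.\tag{13}$$

Let $\boldsymbol v=(0,1,\dots,1)$. A wiggle at $d\boldsymbol v$ with step $z\boldsymbol v$ costs $z(1-1/K)\big(S(\xi(d+z))-S(\xi d)\big)$. Divide $[d_{j-1},d_j]$ into equal steps $z$, and make one loop for each step, all with the same number of wiggles. The wiggle costs telescope, and so realise any non-negative integer multiple of $z(1-1/K)\beta_j$. Taking $z$ small, and then making travel cheap by (4), we can approximate any non-negative multiple of $\beta_j$ arbitrarily well, uniformly in $\xi$.

Fix $N$, and let $Q(\xi)$ be the regret of the guard with $\eta'=a/2$, $\eta=a$ and level $N$. For every $\boldsymbol c\in[-1,1]^n$ we obtain a sequence with

$$\Big|\mathcal R^\xi-N\sum_j(1+c_j)\beta_j(\xi)-Q(\xi)\Big|\le\rho\qquad\text{for all }\xi.$$

The lengths are bounded independently of $\boldsymbol c$. Padding with zero losses brings them all to any sufficiently large $T$.

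Answer each query $\xi$ by $NS(\xi d_n)+Q(\xi)$, which is valid for $\boldsymbol c=\boldsymbol 0$. Suppose that the search stops after at most $n-2$ queries. Some $\boldsymbol c\ne\boldsymbol 0$ makes $\sum_jc_j\beta_j$ vanish at all these queries and at $\hat\xi$. Scale it so that $\|\boldsymbol c\|_\infty=1$ and $c_j=-1$ for some $j$. The answers are also valid for this $\boldsymbol c$, and on its sequence (13) and Lemma 2.2 give

$$\mathcal R^{\hat\xi}\ge NS(2x_+)-\rho,\qquad C\,\mathcal R^{\eta_j}\le N\frac M{M+1}+C\Big(4+\frac\kappa a+\rho\Big).$$

The first inequality uses the guard if $\hat\xi\le a/2$ and the bumps otherwise. Since $S(2x_+)>M/(M+1)$, the guarantee fails for large $N$. □

### A.4 Proof of Theorem 3.7: Upper Bound

Put $\bar\varepsilon=\varepsilon+(T\kappa)^{-1/2}$, which we may assume is at most 1. Expression (3) is of the same order as $\ln(T)/u_*$, where

$$u_*=\max\Big\{\frac\varepsilon\kappa,\ \sqrt{\frac{\bar\varepsilon}{\kappa\ln T}}\Big\}.\tag{14}$$

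Insert $\operatorname{Var}_{\boldsymbol w}(\boldsymbol\ell)=\sum_{i<j}w_iw_j(\ell^i-\ell^j)^2$ into Lemma 2.1. This gives $\mathcal R^\xi=\int f(\xi)\,d\mu(f)$, where $\mu$ is a positive measure of mass at most $K^2T$, independent of $\xi$, on functions of the form

$$f(\xi)=w_i^\xi(\boldsymbol L)\qquad\text{or}\qquad f(\xi)=\xi\,w_i^\xi(\boldsymbol L)\,w_j^\xi(\boldsymbol L).$$

Each $f$ is log-concave in $\xi$.

Let $\eta$ minimise the regret on $[0,1]$. The classical bound gives $\mathcal R^\eta\le\sqrt{T\kappa}$. Our grid will contain 0 and 1. The derivative of each round's loss in the learning rate is a covariance of absolute value at most $T$, so $\mathcal R^0\le\mathcal R^\eta+1$ whenever $\eta\le T^{-2}$. We may thus assume $T^{-2}<\eta<1$.

Define the slope $\sigma_f=\eta f'(\eta)/f(\eta)$. We have $\eta\,\partial_\eta\ln w_i^\eta=\ln w_i^\eta+H(\boldsymbol w^\eta)$, where the entropy $H$ lies in $[0,\kappa]$. Hence

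$$\ln f(\eta)\le\sigma_f\le1+2\kappa\le4\kappa.$$

At the minimum, $\int f(\eta)\sigma_f\,d\mu=0$, and therefore $\int f(\eta)|\sigma_f|\,d\mu\le8\kappa\mathcal R^\eta$.

Let $M=4\ln(K^2T)\ge4\kappa$. If $\sigma_f<-M$, then $f(\eta)\sigma_f^2\le e^{\sigma_f}\sigma_f^2\le3e^{-M/2}$, so these functions contribute at most 1 to $\int f(\eta)\sigma_f^2\,d\mu$. All others have $\sigma_f^2\le M|\sigma_f|$. Thus

$$\int f(\eta)\sigma_f^2\,d\mu\le8\kappa M\mathcal R^\eta+1.$$

Log-concavity gives $f((1+u)\eta)\le f(\eta)e^{u\sigma_f}$, and $e^v\le1+v+v^2$ for $v\le1$. For $0\le u\le1/(4\kappa)$ it follows that

$$\mathcal R^{(1+u)\eta}\le\min\big\{e^{4\kappa u}\mathcal R^\eta,\ \mathcal R^\eta+u^2(8\kappa M\mathcal R^\eta+1)\big\}.$$

The right-hand side is at most $(1+\varepsilon)\mathcal R^\eta+1$ whenever

$$u\le u_1:=\max\Big\{\frac{\varepsilon}{8\kappa},\ \sqrt{\frac{\bar\varepsilon}{16\kappa M}}\Big\}\le\frac1{4\kappa}.$$

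So 0 and the points $(1+u_1)^{-j}\in[T^{-2},1]$ form a cover. Since $M=O(\ln T)$, its size is $O(\ln(T)/u_*)$. □

### A.5 Proof of Theorem 3.7: Lower Bound

Fix $\eta\in[T^{-1/4},1]$ and write $\xi=(1+u)\eta$. We construct data whose regret has a narrow valley at $\eta$. All estimates below hold uniformly once $c_1$ is large enough, which makes both $T$ and $\ln(T)/\kappa$ large.

**Local Shape of the Blocks.** Let $U=U_{1/2,\kappa/\eta}$ and $D=D_{x/\eta}$, where $x\in[\frac18\ln T,\ln T]$ will be chosen below. Define

$$\varphi(u)=\ln\frac{U(\xi)}{U(\eta)},\qquad\psi(u)=\ln\frac{D(\xi)}{D(\eta)},\qquad\sigma=\varphi'(0),\qquad\tau=-\psi'(0).$$

For $0<s\le1$, the function $u\mapsto\ln(1-e^{-s(1+u)})$ has derivative in $[\frac12,1]$ at 0, and second derivative at least $-4$ on $|u|\le\frac12$.

The denominator of $U$ is $\sum_ie^{-(1+u)s_i}$ with all $s_i\in[0,\kappa]$. It contributes the weighted mean of the $s_i$ to $\varphi'$, and minus their variance to $\varphi''$. At $u=0$ that mean is at least $\kappa(K-2)/(3K)$. Each of the two factors in the denominator of $D$ contributes at most $(x+1)^2e^{-x/2}\le\frac12$ in absolute value to $\psi'$ and $\psi''$, and its contribution to $\psi'$ is positive. Therefore

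$$\kappa/9\le\sigma\le3\kappa,\qquad x/2\le\tau\le x.$$

On $|u|\le\frac12$ we also get $\varphi''\ge-4-\kappa^2/4\ge-9\kappa^2$ and $\psi''\ge-5$, so that

$$e^{\varphi(u)}\ge1+\sigma u-5\kappa^2u^2,\qquad e^{\psi(u)}\ge e^{-\tau u}(1-3u^2).\tag{15}$$

**The Data.** Take a loop with $n_1$ wiggles of cost $U$, a loop with $n_2$ wiggles of cost $D$, and a drift of length $m$, where

$$n_1=\Big\lfloor\frac{\sqrt{T\kappa}}{1200\,U(\eta)}\Big\rfloor,\qquad n_2=\lceil T/8\rceil,\qquad m=\lceil\sqrt{T\kappa}\,\rceil.$$

Since $\eta/12\le U(\eta)\le1$, the total length including travel is at most $T$, and we pad with zero losses. Let $B=n_1U(\eta)$, so that $\sqrt{T\kappa}/1200-1\le B\le\sqrt{T\kappa}/1200$.

Put $\sigma'=\sigma-\kappa/(\eta B)\in[\sigma/2,\sigma]$. We balance the slopes at $\eta$ by choosing $x$ such that

$$n_2D(\eta)\,\tau=B\sigma'.\tag{16}$$

Such an $x$ exists by continuity. Indeed, the left-hand side is of order $T\eta xe^{-x}$, which is at least $T^{5/8}$ at $x=\frac18\ln T$ and at most $\ln T$ at $x=\ln T$. The right-hand side is of order $\kappa^{3/2}\sqrt T$.

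Set $c=10^{-5}$ and $u_0=c/\kappa$. By (7) and (16),

$$\mathcal R^\eta\le B(1+\sigma/\tau)+\kappa/\eta+3\le(1+c/20)B.\tag{17}$$

**Rates with $|u|\le u_0$.** By (7), $P_m(\xi)\ge(1-u)\kappa/\eta-1$ and $P_m(\eta)\le\kappa/\eta+1$. Travel costs between 0 and 2. Let $E=e^{-\tau u}-1+\tau u$, and note that $E\ge\frac13\min\{\tau^2u^2,\tau|u|\}$ and $e^{-\tau u}\le E+\tau$. By (15) and (16),

$$\begin{aligned}\frac{\mathcal R^\xi-\mathcal R^\eta+4}B&\ge e^{\varphi(u)}-1+\frac{\sigma'}\tau\big(e^{\psi(u)}-1\big)-(\sigma-\sigma')u\\&\ge\frac{\sigma'}\tau\big(E-3u^2e^{-\tau u}\big)-5\kappa^2u^2\\&\ge\frac{\sigma'E}{4\tau}-18\kappa^2u^2\\&\ge\frac\kappa{432}\min\{xu^2,|u|\}-18\kappa^2u^2\ \ge\ \frac\kappa{864}\min\{xu^2,|u|\}.\end{aligned}$$

The last step uses $\kappa|u|\le c$ and the fact that $x/\kappa$ is large.

**Rates with $u\ge u_0$.** Since $U$ is increasing, (15) gives $\mathcal R^\xi\ge Be^{\varphi(u_0)}\ge(1+c/10)B$. This includes $\xi=\infty$.

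**Rates with $u\le-u_0$.** Here we show that $\mathcal R^\xi\ge3B$. For $\xi\le\kappa/m$ this follows from the drift. For the remaining rates, (6) gives

$$\mathcal R^\xi\ge\frac{n_2}{16}\,\xi e^{-\xi x/\eta}.$$

This bound is unimodal in $\xi$, so it suffices to check the two end-points. At $\xi=\kappa/m$ we have $\xi x/\eta\le1$, and the bound is at least $T\kappa/(128em)\ge\sqrt{T\kappa}/400\ge3B$. At $\xi=(1-u_0)\eta$, by (6) and (16), it is at least

$$\frac{n_2D(\eta)}{32}\,e^{cx/\kappa}\ge\frac{B\kappa}{576\,x}\,e^{cx/\kappa}\ge3B.$$

**Counting.** The three cases and (17) give a universal $c_2>0$ such that, for all $\xi\in[0,\infty]$,

$$\mathcal R^\xi-\mathcal R^\eta\ge c_2B\min\{\kappa u^2\ln T,\ \kappa|u|,\ 1\}-4.$$

A cover contains a point for which the left-hand side is at most $2\varepsilon B+1$. For that point, the minimum is $O(\bar\varepsilon)$. If $\varepsilon_0$ is small enough and $c_1$ large enough, this forces $|u|\le\frac12$ and

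$$|u|=O\Big(\frac{\bar\varepsilon}\kappa+\sqrt{\frac{\bar\varepsilon}{\kappa\ln T}}\Big)=O(u_*),$$

where we used $(T\kappa)^{-1/2}\le\kappa/\ln T$. Each grid point can thus serve only an interval of values of $\ln\eta$ of length $O(u_*)$. Since $\ln\eta$ ranges over an interval of length $\frac14\ln T$, the cover has at least a constant times $\ln(T)/u_*$ points. □

### A.6 Proof of Theorem 3.8

Let $\mathcal E$ consist of $0$, $\infty$ and the powers of 2 in $[T^{-2},2KT\kappa]$. Rates $\eta\le T^{-2}$ are covered by 0, as in Section A.4. Rates between $T^{-2}$ and $KT\kappa$ are covered by (1), since $C_K(2)\le\sqrt{2K}\le K$.

For larger rates, write $\boldsymbol r_t=\boldsymbol L_t-L_t^*\boldsymbol 1\ge0$ and $\boldsymbol w_t^\eta=\boldsymbol w^\eta(\boldsymbol L_{t-1})$, so that $\mathcal R^\eta=\sum_t\boldsymbol w_t^\eta\cdot(\boldsymbol r_t-\boldsymbol r_{t-1})$. We have $\boldsymbol w_t^\eta\cdot\boldsymbol r_{t-1}\le H(\boldsymbol w_t^\eta)/\eta\le\kappa/\eta$. Every leader has weight at least $1/K$, so $\boldsymbol w_t^\infty\le K\boldsymbol w_t^\eta$ coordinatewise. Hence

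$$\mathcal R^\infty=\sum_t\boldsymbol w_t^\infty\cdot\boldsymbol r_t\le K\sum_t\boldsymbol w_t^\eta\cdot\boldsymbol r_t\le K\mathcal R^\eta+\frac{KT\kappa}\eta\le K\mathcal R^\eta+1.$$

Now let $C<K$, and let $\boldsymbol e=(1,0,\dots,0)$. Choose positive integers $n$ and $n'$ with

$$n>C(n/K+1)+A,\qquad n'\Big(\frac1K-w_1^{\kappa/(3n)}(\boldsymbol e)\Big)\ge n.$$

For $0<z<1$, concatenate the following blocks:

1. a loop with $n$ wiggles at $z^3(\boldsymbol 1-\boldsymbol e)$ with step $\boldsymbol e$;
2. a loop with $n'$ wiggles at $z\boldsymbol e$ with step $\boldsymbol e$;
3. a drift of length $3n$.

The length $T_0=5n+2n'+4$ does not depend on $z$, and the sequence can be padded to any $T\ge T_0$. Let $z\to0$ and put $\eta=z^{-2}$. Travel costs tend to zero by (4). For rate $\eta$, a wiggle in the first loop costs at most $1/K+o(1)$, a wiggle in the second costs at most $e^{-1/z}$, and the drift costs at most $1+o(1)$. So $\limsup\mathcal R^\eta\le n/K+1$.

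In contrast, $\liminf\mathcal R^\xi\ge n$ for every fixed $\xi\in[0,\infty]$. For $\xi=\infty$, each wiggle in the first loop costs 1. For $\kappa/(3n)\le\xi<\infty$, the cost of the second loop tends to $n'(1/K-w_1^\xi(\boldsymbol e))\ge n$. For smaller $\xi$, the drift costs at least $n$. Given any finite $\mathcal E$, a sufficiently small $z$ therefore yields $\min_{\xi\in\mathcal E}\mathcal R^\xi>C\mathcal R^\eta+A$. □
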